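# A Simpler Proof of the Margin Bound for Confidence-rated Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Schapire and Singer's bound on the generalization error of a weighted vote of real-valued hypotheses. The proof follows the vote on which the training set is most misleading. Adding an example to the training set cannot lower the margin which this worst vote gives to that example. Markov's inequality then reduces the bound to a classical fact about sample averages of single weak hypotheses. No covers, sparse approximations, surrogate losses or contraction inequalities are needed. We obtain the full statement, with explicit constants and one logarithmic factor fewer. We also prove their bound on training error, but for that bound we claim no simplification over the known argument.

**Keywords:** Boosting, margins, generalization error, pseudodimension

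## 1. Introduction

A boosting algorithm classifies an instance by taking a weighted vote of weak hypotheses. In the framework of Schapire and Singer (1999), each of these hypotheses casts a real-valued vote, whose size expresses its confidence. Two questions can be asked about the combined rule. How well does it fit the training set? And how well does it predict on new examples?

Schapire and Singer answer the first question in their Theorem 1, from which their algorithms are derived. Its proof is already a single telescoping product, and we have not found a simpler idea. They answer the second in their Theorem 8, which bounds the generalization error in terms of the margins of the training examples. This is the theorem of their paper with a substantial proof, and it is the one we simplify.

Their proof, whose outline they credit to Bartlett, covers the weak hypotheses using a lemma of Haussler and Long (1995). It then builds a "sloppy" cover of all votes by random sampling, and invokes a convergence theorem for such covers due to Schapire, Freund, Bartlett and Lee (1998). The simplest proof we know of follows Koltchinskii and Panchenko (2002). It replaces the error by a Lipschitz surrogate, passes to Rademacher averages, and removes the surrogate with the contraction inequality of Ledoux and Talagrand (1991). Recent work on binary weak hypotheses has sought sharper rates (Høgsgaard & Larsen, 2025; Larsen & Schalburg, 2025). In particular, Høgsgaard (2026) has a short argument for votes under which every training example has a large margin, a restriction we cannot make here.

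The difficulty in all of these proofs is that the error of a vote is not linear in its weights. The *average* margin is linear, so it generalizes for all votes as soon as it does for all weak hypotheses. We show directly that this is enough. We couple the margin $U$ of a test example with the margin $V$ of a training example so that $U\le V$ always. Then

$$\Pr[U\le 0]-\Pr[V\le\theta]\;\le\;\Pr[V-U>\theta]\;\le\;\frac{\mathrm E[V]-\mathrm E[U]}{\theta},$$

and the right-hand side involves only average margins.

We begin by stating the two bounds. We next construct the coupling, which is the new part of the proof. Finally, we complete the proof by standard steps and compare it with earlier ones.

## 2. The Two Error Bounds

Throughout, $S$ is a list of $m$ examples $z_i=(x_i,y_i)$ from $\mathcal X\times\{-1,+1\}$. We write $[\![\pi]\!]$ for the indicator of a statement $\pi$.

### 2.1. *Training error*

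AdaBoost starts from the weights $D_1(i)=1/m$. Given $h_t:\mathcal X\to\mathbb R$ and $\alpha_t\in\mathbb R$ on round $t$, it sets

$$D_{t+1}(i)=D_t(i)\,e^{-\alpha_ty_ih_t(x_i)}/Z_t,$$

where $Z_t$ makes the new weights sum to one. After $T$ rounds it predicts with the sign of $f=\sum_t\alpha_th_t$.

**THEOREM 1** (Schapire & Singer, 1999, Theorem 1) *The fraction of training examples misclassified by* $\operatorname{sign}(f)$ *is at most* $\prod_tZ_t$.

**Proof:** If example $i$ is misclassified, then $y_if(x_i)\le0$, so

$$\frac1m=D_{T+1}(i)\,e^{y_if(x_i)}\prod_tZ_t\;\le\;D_{T+1}(i)\prod_tZ_t .$$

Sum over these $i$, whose final weights total at most one. ∎

This is the weight-counting argument of Freund and Schapire (1997). It differs from Schapire and Singer's proof only in arrangement.

### 2.2. *Generalization error*

Now let the examples be drawn independently from a distribution $\mathcal D$. Subscripts $\mathcal D$ and $S$ on $\Pr$ and $\mathrm E$ refer to one example, drawn from $\mathcal D$ or uniformly from $S$. Without a subscript, they refer to all the randomness present. As in the earlier proofs, the functions and suprema that appear are assumed measurable.

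Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[-1,+1]$, and let $\mathrm{co}(\mathcal H)$ be the set of their finite convex combinations. The *margin* of $f$ on $(x,y)$ is $yf(x)$. The *pseudodimension* of $\mathcal H$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and reals $r_1,\dots,r_n$ such that $([\![h(x_i)>r_i]\!])_{i\le n}$ takes all $2^n$ values as $h$ ranges over $\mathcal H$.

**THEOREM 2** *Let* $\mathcal H$ *have pseudodimension* $d$, *where* $1\le d\le m$, *and let* $0<\delta<1$. *With probability at least* $1-\delta$, *simultaneously for all* $f\in\mathrm{co}(\mathcal H)$ *and all* $\theta>0$,

$$\Pr_{\mathcal D}[yf(x)\le0]\;\le\;\Pr_S[yf(x)\le\theta]+\frac{11}{\theta}\sqrt{\frac{d\ln(2em/d)}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

Schapire and Singer's Theorem 8 has the same hypotheses, with the last two terms replaced by

$$O\left(\frac1{\sqrt m}\left(\frac{d\log^2(m/d)}{\theta^2}+\log(1/\delta)\right)^{1/2}\right).$$

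As usual, $\log(m/d)$ is read as $\max\{1,\ln(m/d)\}$, so that it does not vanish at $m=d$. Since $\ln(2em/d)$ is at most three times this quantity, Theorem 2 implies their theorem. The saving of a logarithm is not new; it also follows from Koltchinskii and Panchenko's method.

We use two published results, neither of which concerns margins or votes.

- **Sauer's lemma** (Sauer, 1972; Vapnik & Chervonenkis, 1971). A class of binary functions of VC-dimension at most $d$ has at most $(en/d)^d$ restrictions to any $n\ge d\ge1$ points.
- **McDiarmid's (1989) inequality.** Let $F$ be a function of $m$ independent variables which changes by at most $1/m$ when any one of them is changed. Then $\Pr[F>\mathrm E[F]+t]\le e^{-2mt^2}$ for all $t\ge0$.

## 3. From Average Margins to Errors

In this section, $\mathcal G$ is any nonempty class of functions from examples to $[-1,+1]$. We think of $g(z)$ as the margin of some vote on $z$. Define

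$$\Gamma_\theta(\mathcal G)=\sup_{g\in\mathcal G}\Big(\Pr_{\mathcal D}[g\le0]-\Pr_S[g\le\theta]\Big),\qquad \Delta(\mathcal G)=\mathrm E\Big[\sup_{g\in\mathcal G}\big(\mathrm E_S[g]-\mathrm E_{\mathcal D}[g]\big)\Big].$$

The random variable $\Gamma_\theta$ is the gap that Theorem 2 bounds. The number $\Delta$ measures how far the training set can overstate an average margin. Our goal is to bound the first by the second.

### 3.1. *Adding one example*

Suppose that $\mathcal G$ is finite, and fix an ordering of it. Extend $S$ to an infinite sequence $z_1,z_2,\dots$ of independent examples from $\mathcal D$. For $n\ge0$, give each $g$ the score

$$s_n(g)=\Pr_{\mathcal D}[g\le0]-\frac1m\sum_{i=1}^n[\![g(z_i)\le\theta]\!].$$

Let the *leader* $g_n$ be the first function in $\mathcal G$ that maximizes $s_n$. Then $s_m(g_m)=\Gamma_\theta(\mathcal G)$. Note that $g_n$ is a symmetric function of $z_1,\dots,z_n$.

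**LEMMA 1** *For every* $n\ge0$, *we have* $g_n(z_{n+1})\le g_{n+1}(z_{n+1})$.

**Proof:** Consider any $g$ with $g(z_{n+1})<g_n(z_{n+1})$. Before $z_{n+1}$ is added, $g$ trails $g_n$: either its score is lower, or its score is equal and it comes later in the ordering. Adding $z_{n+1}$ lowers the score of $g$ by at least as much as that of $g_n$. So $g$ still trails $g_n$, and cannot be the new leader. ∎

### 3.2. *Applying Markov's inequality*

The example $z_{n+1}$ is a test example for $g_n$ and a training example for $g_{n+1}$. To make these two views describe the same leader, we give the sample size a Poisson distribution.

**THEOREM 3** *For every finite* $\mathcal G$, *every* $\mathcal D$ *and every* $0<\theta\le1$,

$$\mathrm E[\Gamma_\theta(\mathcal G)]\le\frac1\theta\left(\Delta(\mathcal G)+\frac2{\sqrt m}\right).$$

**Proof:** Let $N$ be independent of the examples, with $\Pr[N=n]=p_n=e^{-m}m^n/n!$. Put

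$$U=g_N(z_{N+1}),\qquad V=g_{N+1}(z_{N+1}).$$

By Lemma 1, $V-U\ge0$.

Let $\phi$ be a bounded measurable function on $[-1,+1]$. Since $z_{n+1}$ is independent of $g_n$,

$$\mathrm E[\phi(U)]=\mathrm E\big[\mathrm E_{\mathcal D}[\phi\circ g_N]\big].\tag{1}$$

Since $p_{n-1}=(n/m)p_n$, and since $g_n$ is symmetric in $z_1,\dots,z_n$,

$$\mathrm E[\phi(V)]=\sum_{n\ge1}p_n\,\frac nm\,\mathrm E[\phi(g_n(z_n))]=\mathrm E\left[\frac1m\sum_{i=1}^N\phi(g_N(z_i))\right].\tag{2}$$

We use Eqs. (1) and (2) twice, first with indicators for $\phi$ and then with the identity. In between is Markov's inequality:

$$\begin{aligned}
\mathrm E\Big[\max_g s_N(g)\Big]&=\Pr[U\le0]-\Pr[V\le\theta]\\
&\le\Pr[V-U>\theta]\\
&\le\frac1\theta\,\mathrm E[V-U]\\
&\le\frac1\theta\,\mathrm E\left[\max_g\left(\frac1m\sum_{i=1}^Ng(z_i)-\mathrm E_{\mathcal D}[g]\right)\right].
\end{aligned}$$

Replacing $N$ by $m$ changes each of the two maxima by at most $|N-m|/m$. This has expectation at most $1/\sqrt m$, because $N$ has mean and variance $m$. Therefore

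$$\mathrm E[\Gamma_\theta(\mathcal G)]-\frac1{\sqrt m}\le\frac1\theta\left(\Delta(\mathcal G)+\frac1{\sqrt m}\right),$$

and the theorem follows since $\theta\le1$. ∎

**Example.** Suppose that every $g\in\mathcal G$ takes only the values $0$ and $\theta'$, where $\theta<\theta'\le1$. Then

$$\Pr_{\mathcal D}[g\le0]-\Pr_S[g\le\theta]=\frac{\mathrm E_S[g]-\mathrm E_{\mathcal D}[g]}{\theta'},$$

so $\mathrm E[\Gamma_\theta(\mathcal G)]=\Delta(\mathcal G)/\theta'$. As $\theta'$ approaches $\theta$, Theorem 3 becomes exact apart from the term $2/\sqrt m$. ∎

## 4. The Bound for Weighted Votes

From now on, $\mathcal G$ is the class of margin functions $(x,y)\mapsto yf(x)$ with $f\in\mathrm{co}(\mathcal H)$, and

$$\kappa=\sqrt{\frac{d\ln(2em/d)}{m}} .$$

### 4.1. *Average margins*

The next lemma is the classical estimate of Vapnik and Chervonenkis (1971), applied to thresholded weak hypotheses. We include the usual proof, whose last step is the maximal inequality found in Massart (2000).

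**LEMMA 2** *For every* $\mathcal D$, *we have* $\Delta(\mathcal G)\le\sqrt8\,\kappa$.

**Proof:** The quantity $\mathrm E_S[yf(x)]-\mathrm E_{\mathcal D}[yf(x)]$ is linear in $f$, so its supremum over $\mathrm{co}(\mathcal H)$ equals its supremum over $\mathcal H$. Let $h_u(x)$ be $+1$ if $h(x)>u$ and $-1$ otherwise. Then $h$ is the average of $h_u$ over $u$ uniform in $[-1,+1]$. By linearity again, it suffices to prove the bound for $\{h_u:h\in\mathcal H\}$ with $u$ fixed. This class has VC-dimension at most $d$.

Take a second independent sample $(x_i',y_i')_{i\le m}$ and independent uniform signs $\sigma_1,\dots,\sigma_m$. Let $A\subseteq[-2,2]^m$ be the set of vectors $\big(y_ih_u(x_i)-y_i'h_u(x_i')\big)_{i\le m}$ with $h\in\mathcal H$. Jensen's inequality, followed by an exchange of the $i$th examples of the two samples whenever $\sigma_i=-1$, gives

$$\mathrm E\Big[\sup_h\big(\mathrm E_S[yh_u(x)]-\mathrm E_{\mathcal D}[yh_u(x)]\big)\Big]\le\frac1m\,\mathrm E\Big[\max_{v\in A}\sigma\cdot v\Big].$$

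By Sauer's lemma, $\ln|A|\le m\kappa^2$. Fix both samples. For $\lambda>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$\frac1m\,\mathrm E_\sigma\Big[\max_{v\in A}\sigma\cdot v\Big]\le\frac1{\lambda m}\ln\sum_{v\in A}\mathrm E_\sigma\big[e^{\lambda\sigma\cdot v}\big]\le\frac{\kappa^2}\lambda+2\lambda .$$

Take $\lambda=\kappa/\sqrt2$. ∎

### 4.2. *Completing the proof*

It remains to pass from expectation to high probability, which we do as Koltchinskii and Panchenko (2002) did.

**Proof of Theorem 2:** Let $j$ be a positive integer. By Theorem 3 and Lemma 2, every finite subclass of $\mathcal G$ satisfies

$$\mathrm E[\Gamma_{1/j}]\le j\left(\sqrt8\,\kappa+\frac2{\sqrt m}\right).$$

This bound depends on neither the subclass nor $\mathcal D$, so it holds for $\mathcal G$ itself by the routine limit in Appendix A.

Changing one example changes $\Gamma_{1/j}(\mathcal G)$ by at most $1/m$. Let $\eta=\sqrt{\ln(1/\delta)/(2m)}$. McDiarmid's inequality with $t=j/\sqrt m+\eta$ shows that

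$$\Gamma_{1/j}(\mathcal G)\le j\left(\sqrt8\,\kappa+\frac3{\sqrt m}\right)+\eta\tag{3}$$

fails with probability at most $\delta e^{-2j^2}$. These probabilities sum to less than $\delta$, so we may assume that Eq. (3) holds for all $j$.

Given $0<\theta\le1$, take $j=\lceil1/\theta\rceil$, so that $1/j\le\theta$ and $j\le2/\theta$. Since $\kappa\sqrt m\ge\sqrt{\ln(2e)}>1.3$,

$$\Gamma_\theta(\mathcal G)\le\Gamma_{1/j}(\mathcal G)\le\frac2\theta\left(\sqrt8+\frac3{1.3}\right)\kappa+\eta\le\frac{11\kappa}\theta+\eta .$$

For $\theta>1$ the bound is trivial, because $\Pr_S[yf(x)\le\theta]=1$. ∎

### 4.3. *Relation to earlier proofs*

The Rademacher proof needs every tool used in Sections 4.1 and 4.2: linearity, one symmetrization, an estimate for the weak hypotheses, concentration, and a union bound over $\theta$. The two proofs differ in the step that deals with margins.

There, one introduces a surrogate loss and then needs the contraction inequality to remove it. That inequality is a separate theorem, proved by induction over the coordinates (Ledoux & Talagrand, 1991, Theorem 4.12; see also Maurer, 2016). Here, the step is Lemma 1 followed by Markov's inequality, applied to the errors themselves. There is no auxiliary function class, no approximation and no induction. The price is the Poisson sample size and a limit for infinite classes.

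The ingredients of Section 3 have precedents. That an empirical minimizer does no worse on an example once it is trained on it is familiar from work on stability (Mukherjee, Niyogi, Poggio, & Rifkin, 2006) and on following the leader (Kalai & Vempala, 2005). The inductive step of the contraction inequality also compares two maximizers at one coordinate. Exchanging a training example with a test example is standard (Bousquet & Elisseeff, 2002), and Eq. (2) is a case of Mecke's formula (Last & Penrose, 2017, Chapter 4). What we believe to be new is the use of these facts to couple test and training margins monotonically, and the resulting proof of Theorem 3.

## 5. Concluding Remarks

We have shown that the margin bound for confidence-rated boosting follows from the uniform convergence of average margins. The proof also explains the form of the bound. The factor $1/\theta$ comes from Markov's inequality, and the number of rounds is absent because an average margin is linear in the vote.

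Theorem 3 uses neither convexity nor pseudodimension, so it applies to any bounded class whose averages converge uniformly. It does not give the faster rates that are known when few training examples have small margins. We leave open whether the same coupling can yield those.

## Appendix A

### Passing to Infinite Classes

Suppose that $\mathrm E[\Gamma_\theta(\mathcal G_0)]\le B$ for every finite nonempty $\mathcal G_0\subseteq\mathcal G$ and every distribution. We check that $\mathrm E[\Gamma_\theta(\mathcal G)]\le B$. For countable $\mathcal G$ this is monotone convergence. The following argument needs no countability.

First let $\mathcal D$ have finite support. The contribution of $g$ to $\Gamma_\theta$ depends only on which support points have $g\le0$ and which have $g\le\theta$. Keeping one function for each such pattern gives a finite subclass with the same $\Gamma_\theta$, so the bound holds.

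For general $\mathcal D$, draw a list $W$ of $M\ge m$ independent examples. Form $S$ by choosing $m$ positions of $W$ uniformly with replacement, and let

$$\Gamma'=\sup_{g\in\mathcal G}\Big(\Pr_W[g\le0]-\Pr_S[g\le\theta]\Big).$$

Conditioning on $W$ and using the finitely supported case gives $\mathrm E[\Gamma']\le B$.

Let $C$ be the event that the chosen positions are distinct. It fails with probability at most $m^2/(2M)$. Given $C$, the examples in $S$ and the other $M-m$ examples of $W$ are all independent with distribution $\mathcal D$. So, for each $g$,

$$\mathrm E\Big[\Pr_W[g\le0]\;\Big|\;C,S\Big]\ge\Pr_{\mathcal D}[g\le0]-\frac mM .$$

An expected supremum is at least the supremum of the expectations, and $|\Gamma'|\le1$. Hence, for a sample drawn independently from $\mathcal D$,

$$\mathrm E[\Gamma_\theta(\mathcal G)]\le\mathrm E[\Gamma'\mid C]+\frac mM\le B+\frac{m^2+m}M .$$

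Letting $M\to\infty$ gives the claim. ∎
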